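\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathcal R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Ps}{\mathcal P}
\newcommand{\T}{\mathcal T}
\newcommand{\bc}{\mathbf c}
\newcommand{\bt}{\mathbf t}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\avg}{AvgRank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\best}{top}
\DeclareMathOperator{\lca}{lca}
\DeclareMathOperator{\loss}{loss}

\title{Single-Seat Expansions of a Stable Matching Form a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who can add or remove seats in a hospital-resident market needs to know how each option changes the resident-optimal stable matching. The standard method runs deferred acceptance once per option. Bobbio, Carvalho, Lodi and Torrico asked whether it can be improved, even for one extra seat. We answer this question for strict preferences.

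First, we show that the hospitals form a rooted tree with the following property. If every resident takes the worse of her assignments under two single-seat expansions, the result is the expansion at their lowest common ancestor, where the root stands for no expansion. We compute the tree and all the expansions in time $O(|\R||\Hs|)$, for residents $\R$ and hospitals $\Hs$. With complete lists, this is the cost of one run of deferred acceptance. The objective values of all the expansions can also be found in time $O(m\log m)$, where $m$ is the input size.

Second, we show that removing a seat is different: it amounts to summing weights over the descendants of a node in an arbitrary acyclic digraph. With incomplete lists, the best seat to remove cannot be found in time $O(m^{2-\varepsilon})$ unless the Strong Exponential Time Hypothesis fails.

Finally, we consider globally ranked markets, which include those where the hospitals share one ranking. In these markets, any $k$ capacity vectors, each within $B$ seats of the original one, can be evaluated in total time $\tO(Bm+B^3k)$.
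\end{abstract}

\section{Introduction}

Centralized admission systems commonly assign residents to hospitals, or students to schools, with the deferred acceptance (DA) algorithm of Gale and Shapley \cite{GS}. The algorithm takes the capacities as given, but the institution that runs it can often change them. One extra seat may help many residents. The resident who takes it leaves a vacancy, and the rejections that she no longer causes may allow others to exchange their positions.

Bobbio, Carvalho, Lodi and Torrico \cite{BCLT} studied where to add or remove $B$ seats so as to minimize the average rank of the residents' assignments. They gave hardness results for the case in which $B$ is part of the input. For one extra seat, they observed that choosing the most popular hospital can fail, and that trying all the hospitals takes time $O(|\R||\Hs|^2)$. They left open whether this bound can be improved. In their conclusions, they also asked for the structure behind expansion and reduction, and for the role of meta-rotations in it.

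The classical comparative statics compare one modified market with the original market. To beat exhaustive search, we have to compare the modified markets with each other. We therefore study two questions.
\begin{quote}
\it How are the outcomes of different capacity variations related?
\end{quote}
\begin{quote}
\it When can all of them be evaluated for the price of one?
\end{quote}

\subsection{Related Work}

Additional capacity never hurts a resident in the resident-optimal stable matching \cite{GaleSot,RS}. The optimal choice of capacities has been approached by integer programming and heuristics \cite{BCLRT} and by tree search \cite{AKI}. The complexity of other objectives is studied in \cite{CC,GNSV}. Vacancy chains, which restore stability after one given change, are analyzed in \cite{BRR,GLMV}. We know of no earlier improvement on the bound of \cite{BCLT} for one extra seat.

The closest work to our first result is that of Gonczarowski and Thomas \cite{GT}, which builds on an early version of \cite{GHT}. They study how many bits describe the effect of one applicant on the options of another. Their \emph{un-rejection graph} records the proposals received by some designated applicants. They show that it is acyclic with out-degree at most one, because a postponed rejection determines the chain that follows it \cite[Lemmas 4.8 and 4.9]{GT}. Our Lemma~\ref{lem:moment}, and the forest that it defines, apply their argument to all the proposals of DA. The new ingredients are a description of the children of every node, the identification of the branchings with single-seat expansions, and the fast construction of the whole forest. Our backward traversal is inspired by the reversal of rotor walks \cite{HLMPPW}.

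Rotations were studied by Irving and Leather \cite{IL}, who showed that they realize every partial order, and Gusfield \cite{Gus} found them in linear time. Their many-to-one versions are called meta-rotations \cite{BAM}. Faenza and Zhang \cite{FZ} used them to avoid repeated runs of DA in a different problem, efficiency-adjusted deferred acceptance. Our description of seat removal uses these ideas, together with the cycle-popping argument of Wilson \cite{Wil}. Counting descendants in a digraph is known to be hard under the Strong Exponential Time Hypothesis (SETH) \cite{Bor}. Lower bounds under SETH for stable matchings with succinct preferences appear in \cite{KMPS}.

Our last result uses the connection between matchings and comparator circuits \cite{MS,Sub}. Its analysis combines the uncrossing potential described in \cite{HLST} with min-wise hashing \cite{Bro} and random sampling in the style of \cite{CS}.

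\subsection{Contributions and Organization}

Section~\ref{sec:prelim} introduces the model. Preferences are strict throughout, and $m$ denotes the size of the instance.

Section~\ref{sec:exp} contains the main result, Theorem~\ref{thm:exp}. The outcomes of the single-seat expansions form a tree, and they can all be computed in time $O(|\R||\Hs|)$. This answers the question of \cite{BCLT} with a bound that is linear in the input size when lists are complete.

In Section~\ref{sec:red}, we show that the loss from removing a seat is a sum over the descendants of a node in a digraph of meta-rotations, and that every acyclic digraph can be encoded in this way (Theorem~\ref{thm:red}). The first fact gives a near-linear randomized approximation scheme for one seat. The second gives conditional lower bounds that separate reduction from expansion.

Section~\ref{sec:ext} treats larger budgets. For arbitrary preferences and fixed $B$, we save a factor $|\Hs|$ in the expansion problem. For globally ranked markets and fixed $B$, the amortized cost of an option becomes polylogarithmic, even when additions and removals are mixed (Theorem~\ref{thm:batch}). We do not know whether this is possible for expansions under arbitrary preferences. Section~\ref{sec:concl} concludes, and Table~\ref{tab} summarizes the results.

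\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
\textsc{Variation} & \textsc{Exhaustive search} & \textsc{This paper}\\\hline
Add one seat, complete lists & $O(|\R||\Hs|^2)$ & $O(|\R||\Hs|)$\\
Add one seat, incomplete lists & $O(|\Hs|m)$ & $O(m\log m)$\\
Add $B$ seats, complete lists & $O(|\R||\Hs|^{B+1})$ & $O(|\R||\Hs|^{B})$\\\hline
Remove one seat, complete lists & $O(|\R||\Hs|^2)$ & as hard as triangle detection\\
Remove one seat, incomplete lists & $O(|\Hs|m)$ & no $O(m^{2-\varepsilon})$ under SETH\\\hline
Change $B$ seats, globally ranked & $O(|\Hs|^Bm)$ & $\tO(m+|\Hs|^B)$\\\hline
\end{tabular}
\caption{Time needed to compute the objective values of all the options, for fixed $B$.}
\label{tab}
\end{table}

\section{Preliminaries and Problem Definition}\label{sec:prelim}

An instance $\Gamma=\langle\R,\Hs,\succ,\bc\rangle$ has nonempty sets of residents $\R$ and hospitals $\Hs$, a set $\E\subseteq\R\times\Hs$ of acceptable pairs, and capacities $\bc\in\mathbb Z_+^{\Hs}$. Every agent strictly ranks its acceptable partners. The list of each resident ends with an artificial hospital $\bot$ of unlimited capacity, which represents being unassigned.

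A \emph{placement} $x$ maps each resident to an entry of her list. It is a \emph{matching} if it respects the capacities. A hospital $j$ is \emph{full} if it holds $c_j$ residents. Resident $i$ \emph{waits for} $j$ if $j\succ_i x(i)$. Among the residents who wait for $j$, if there are any, $\best_x(j)$ is the one that $j$ prefers. A matching is \emph{stable} if every hospital for which someone waits is full and prefers each of its residents to each waiting resident.

In a step of DA, a free resident proposes to the next entry of her list. If this hospital then exceeds its capacity, it rejects its worst resident. We use two classical facts \cite{GS,DF,GaleSot,RS}.
\begin{itemize}
\item[(F1)] In whatever order the free residents are chosen, DA ends with the \emph{resident-optimal} stable matching, which every resident weakly prefers to every stable matching. It can be run in linear time.
\item[(F2)] Increasing capacities makes no resident worse off in the resident-optimal stable matching.
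\end{itemize}

The \emph{vacancy graph} $G(x)$ has an arc $i\to x(i)$ for every resident $i$, and an arc $j\to\best_x(j)$ for every hospital $j$ for which someone waits. All its out-degrees are at most one. To \emph{eliminate} a cycle is to move each resident on it to the hospital that points to her. The next lemma is a standard part of the theory of rotations. We prove it in the Appendix.

\begin{lemma}\label{lem:acyclic}
Let $M$ be stable. Eliminating a cycle of $G(M)$ gives a stable matching. Moreover, $M$ is resident-optimal if and only if $G(M)$ is acyclic.
\end{lemma}

\paragraph{Notation} Let $m=|\E|+|\R|+|\Hs|$ and $[k]=\{1,\dots,k\}$. Lists are written from best to worst, with $\bot$ omitted. For $\bt\in\mathbb Z^{\Hs}$ with $\bc+\bt\ge0$, let $M_\bt$ be the resident-optimal stable matching under capacities $\bc+\bt$. We write $M_0$ for the original outcome, and $M_{+j}$ and $M_{-j}$ for the outcomes when $j$ gains or loses one seat. The symbol $\tO$ hides polylogarithmic factors.

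\subsection{Problem Definition}

Given weights $w(i,j)$, including $w(i,\bot)$, the \emph{cost} of a placement is $w(x)=\sum_i w(i,x(i))$. Arithmetic on weights takes unit time. The objective $\avg$ of \cite{BCLT} corresponds to $w(i,j)=\rank_i(j)$, the position of $j$ in the list of $i$. The number of unassigned residents is another example. For both objectives, the resident-optimal matching is a best stable matching. Hence, optimizing the capacities reduces to the following evaluation problems.

\begin{problem}[\textsc{Add-One}]\label{p:add}
\textsc{instance}: An instance $\Gamma$ and weights $w$.\\
\textsc{output}: The cost $w(M_{+j})$ for every $j\in\Hs$.
\end{problem}

\begin{problem}[\textsc{Remove-One}]\label{p:rem}
\textsc{instance}: An instance $\Gamma$.\\
\textsc{output}: The value $\loss(j)=\avg(M_{-j})-\avg(M_0)$ for every $j\in\Hs$ with $c_j\ge1$.
\end{problem}

In Problem~\ref{p:rem}, a removal may leave a resident unassigned. This is the version with an artificial hospital described in \cite{BCLT}.\footnote{We do not impose the condition $\sum_jc_j-B\ge|\R|$ of their main formulation. Under that condition, $M_0$ leaves at least $B$ seats empty, and removing those seats costs nothing.}

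\section{The Capacity Expansion Problem}\label{sec:exp}

We set $M_{+0}=M_0$ and write $\lca$ for the lowest common ancestor in a rooted tree.

\begin{theorem}\label{thm:exp}
Consider any instance with strict, possibly incomplete, preference lists.
\begin{itemize}
\item[(a)] There is a tree $\T$ on $\{0\}\cup\Hs$, rooted at $0$, such that for all nodes $j,j'$ and every resident $i$, the worse of $M_{+j}(i)$ and $M_{+j'}(i)$ is $M_{+\lca(j,j')}(i)$.
\item[(b)] The tree $\T$ and the solution of \textsc{Add-One} can be computed deterministically in time $O(\min\{|\R||\Hs|,\,m\log m\})$. All the matchings $M_{+j}$ can be listed in time $O(|\R||\Hs|)$.
\end{itemize}
\end{theorem}

Part (a) strongly restricts who can benefit from a seat. Fix a resident and an entry of her list, and consider the nodes whose expansions give her that entry or a better one. This set is closed under taking descendants and lowest common ancestors, so it is empty or a full subtree. Consequently, any two such sets are nested or disjoint, even for different residents.

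\paragraph{Vacancy chains are not enough} A natural method offers the new seat to the best waiting resident, then offers her old seat in the same way, and so on. Consider residents $a,b,r$ and hospitals $p,q$ of capacity one, with lists
\[
a:p,q\qquad b:q,p\qquad r:p\qquad\qquad p:b,r,a\qquad q:a,b.
\]
We have $M_0=\{(a,q),(b,p),(r,\bot)\}$, of value $6$. The chain from $q$ moves $b$ and $r$, and gives value $4$. The chain from $p$ moves only $r$, and gives value $5$. However, once $r$ stops waiting for $p$, residents $a$ and $b$ can swap. Thus $\avg(M_{+p})=3<4=\avg(M_{+q})$. In general, a chain may release a long sequence of such cycles, and we cannot afford to repeat this work for every hospital.

\medskip
To prove the theorem, we arrange the proposals of DA in a forest in which each expansion is a leaf. We then show how to walk down from the roots, and that the forest branches only at expansions.

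\subsection{Design of the Forest}

We turn extra seats into withdrawals. For each hospital $j$, add one seat and a \emph{placeholder} resident $d_j$ of weight zero. She lists only $j$, and $j$ ranks her first. Call the new instance $\hat\Gamma$, and call the original residents \emph{real}. The resident-optimal matching $\hat M$ of $\hat\Gamma$ consists of $M_0$ and the pairs $(d_j,j)$. If $d_j$ withdraws, the real residents are matched as in $M_{+j}$.

Let $\Ps=\{(i,j): j\succeq_i\hat M(i)\}$ be the set of proposals made by DA on $\hat\Gamma$, including proposals to $\bot$. Note that $|\Ps|\le m$. For $e=(i,j)\in\Ps$, an \emph{$e$-moment} is a moment of a run at which $i$ is the only free resident and her next proposal is $e$. Let $\Gamma^e$ be the instance obtained from $\hat\Gamma$ by keeping, in the list of $i$, only the hospitals that she prefers to $j$, followed by $\bot$. Let $x^e$ be the resident-optimal matching of $\Gamma^e$, modified by placing $i$ at $j$.

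\begin{lemma}\label{lem:moment}
For every $e=(i,j)\in\Ps$, some run has an $e$-moment. At every $e$-moment, the residents other than $i$ are placed as in $x^e$. The resident-optimal matching of $\Gamma^e$ assigns $i$ to $\bot$.
\end{lemma}
\begin{proof}
Run DA until $i$ is about to make the proposal $e$. Postpone it, and let the others propose until none of them is free. This is an $e$-moment. Any run up to an $e$-moment, followed by the proposal $(i,\bot)$, is a complete run on $\Gamma^e$. The remaining claims follow from (F1).
\end{proof}

Suppose that $e$ is made at an $e$-moment. If nobody is rejected, the run ends, and we call $e$ a \emph{root}. Otherwise, exactly one resident becomes free, and her next proposal $g$ is the \emph{parent} of $e$. By Lemma~\ref{lem:moment}, the parent depends only on $e$. The run is now at a $g$-moment, so following parents lists the rest of the run. Since a run never repeats a proposal, we obtain a forest $\F$ on $\Ps$, and
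\begin{equation}\label{eq:anc}
\{\text{proper ancestors of }e\}=\{(i',j')\in\Ps: x^e(i')\succ_{i'}j'\}.
\end{equation}
For $e=(i,j)$, let $G^e$ be $G(x^e)$ without the arc $i\to j$.

\subsection{Useful Lemmata}

\begin{lemma}\label{lem:recognize}
Let $e=(i,j)\in\Ps$, and let $y$ be a placement in $\hat\Gamma$ with $y(i)=j$. Then $y=x^e$ if and only if both of the following hold:
\begin{itemize}
\item[(S)] moving $i$ to $\bot$ turns $y$ into a stable matching of $\Gamma^e$;
\item[(A)] $G(y)$ without the arc $i\to j$ is acyclic.
\end{itemize}
\end{lemma}
\begin{proof}
At $\bot$ in $\Gamma^e$, resident $i$ waits for the same hospitals as she does at $j$ in $\hat\Gamma$. The two vacancy graphs therefore differ only in the arc leaving $i$. Since $\bot$ is a sink, the claim follows from Lemmas~\ref{lem:acyclic} and~\ref{lem:moment}.
\end{proof}

In particular, $G^e$ is acyclic. The next lemma shows how to run DA backwards.

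\begin{lemma}\label{lem:children}
The roots of $\F$ are the proposals $(i,\hat M(i))$ such that nobody waits for $\hat M(i)$ in $\hat M$. The leaves are the first proposals of the residents.

Let $g=(i,j)\in\Ps$, and suppose that $h$ immediately precedes $j$ in the list of $i$. Let $y$ be $x^g$ with $i$ moved to $h$. Every child $e$ of $g$ has $x^e=y$, and one of the following cases applies.
\begin{itemize}
\item[(i)] If $i\ne\best_{x^g}(h)$, the only child is $(i,h)$.
\item[(ii)] If $i=\best_{x^g}(h)$ and $G(y)$ has a cycle, then this cycle is unique and contains an arc $i'\to h$. The only child is $(i',h)$.
\item[(iii)] If $i=\best_{x^g}(h)$ and $G(y)$ is acyclic, the children are all the pairs $(i',h)$ with $y(i')=h$. In this case, we say that $g$ \emph{branches at} $h$.
\end{itemize}
\end{lemma}
\begin{proof}
If $e=(i,j)$ is a root, then $x^e=\hat M$. Hospital $j$ has a free seat once $i$ is removed, so by (S) nobody waits for it. Conversely, if nobody waits for $j=\hat M(i)$, then $\hat M$ satisfies (S) and (A). Thus $x^e=\hat M$, and $e$ causes no rejection.

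A child of $g=(i,j)$ is a proposal that causes $i$ to be rejected by the hospital preceding $j$. Hence a first proposal has no children. Otherwise, every child has the form $e=(i',h)$ with $x^e=y$. Conversely, suppose that $y(i')=h$. Then $e=(i',h)$ belongs to $\Ps$. Since $i$ waits for $h$ in $x^g$, condition (S) for $g$ shows that $h$ is full in $x^g$ and prefers all its residents to $i$. So, if $x^e=y$, the proposal $e$ causes the rejection of $i$, and $e$ is a child of $g$. It remains to decide for which $i'$ the placement $y$ satisfies (S) and (A).

For (S), compare $y$ without $i'$ with $x^g$ without $i$. Every hospital in $\Hs\setminus\{h\}$ has the same residents and the same waiting residents in both. Hospital $h$ is full in both, and $i$ no longer waits for it. If $i'=i$, stability is preserved. If $i'\neq i$, then $i$ is now the worst resident of $h$, so stability holds exactly when $i=\best_{x^g}(h)$.

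For (A), note that $G(y)$ is obtained from the acyclic graph $G^g$ by adding the arc $i\to h$ and, if $i=\best_{x^g}(h)$, by redirecting or deleting the arc leaving $h$. In case (i), removing $i\to h$ gives back $G^g$, so $(i,h)$ is a child. In the other cases, every cycle of $G(y)$ contains $h$. Out-degrees are at most one, so there is at most one cycle. Removing $i'\to h$ leaves an acyclic graph exactly when there is no cycle or the cycle uses this arc. This proves (ii) and (iii). In all three cases $g$ has a child, which completes the description of the leaves.
\end{proof}

Finding $i'$ in case (ii) by walking around the cycle would be too slow. We avoid this by computing a whole path of $\F$ in advance. We store a placement together with doubly linked lists of the residents held by each hospital and of the residents waiting for it. Each waiting list is sorted by the preference of its hospital. Let $\nu=\min\{|\R|,|\Hs|\}$.

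\begin{lemma}\label{lem:path}
Let $e=(i,j)\in\Ps$, and let $f$ be the first proposal of $i$. Then $\F$ has a path $\pi$ from the leaf $f$ up to $e$. Given the stored placement $x^e$, we can list $\pi$ in time $O(|\pi|+\nu)$, leaving the stored placement unchanged.
\end{lemma}

The idea is to withdraw $i$, eliminate cycles until none is left, and then let $i$ propose again. The proof is in the Appendix.

\subsection{Proof of Theorem \ref{thm:exp}}

\begin{proof}[Proof of part (a)]
For a hospital $h$, let $A(h)$ be the set of proper ancestors of the leaf $(d_h,h)$, and let $A(0)=\emptyset$. By \eqref{eq:anc}, for every $h\in\{0\}\cup\Hs$,
\begin{equation}\label{eq:A}
A(h)=\{(i,j)\in\Ps: i\in\R,\ M_{+h}(i)\succ_i j\}.
\end{equation}
If $(d_h,h)$ has a parent, label that parent with $h$. All the children of a node are proposals to the same hospital, so no node receives two labels. A node that branches at $h$ has $(d_h,h)$ among its children, because $d_h$ is always placed at $h$. By Lemma~\ref{lem:children}, every node with at least two children is therefore labelled.

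Define the parent of $h$ in $\T$ as the label of the nearest labelled proper ancestor of the node labelled $h$. If either node does not exist, the parent is $0$. If two labelled nodes have a lowest common ancestor in $\F$, then it is one of the two or has at least two children, so it is labelled. It follows that
\[
A(h)\cap A(h')=A(\lca(h,h'))\qquad\text{for all }h,h'\in\{0\}\cup\Hs.
\]
By \eqref{eq:A} and (F2), the proposals of $i$ in $A(h)$ are her last $\rank_i(M_0(i))-\rank_i(M_{+h}(i))$ proposals. The displayed identity thus says that her gain in rank at $\lca(h,h')$ is the smaller of her gains at $h$ and at $h'$.
\end{proof}

\begin{proof}[Proof of part (b)]
Compute $\hat M$ and the roots of $\F$ in time $O(m)$. Traverse $\F$ depth first, maintaining $x^g$ and its cost at the current node $g$. By Lemma~\ref{lem:children}, passing to a child moves one resident up by one entry and deletes her from one waiting list. This takes constant time, and it is undone in constant time on return. At the leaf $(d_h,h)$ we read $w(M_{+h})$, and we can copy $M_{+h}$ in time $O(|\R|)$. Once $\F$ is known, $\T$ is obtained in time $O(m)$.

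Case (i) is recognized in constant time. What remains is to distinguish (ii) from (iii), and to find $i'$ in case (ii). In both cases, $G^g$ contains the arc $h\to i$. Let $p=\best_y(h)$, if it exists. Then case (ii) holds if and only if $p$ exists and its path in $G^g$ ends at $i$. We give two implementations, and use the one with the smaller bound.

\smallskip\noindent\emph{Time $O(m\log m)$.} Store the forest $G^g$ in dynamic trees \cite{ST}. They support the following operations in amortized time $O(\log m)$: insert or delete an arc, find the root of a vertex, and find the last vertex before the root on its path. Delete $h\to i$ and insert $i\to h$. Case (ii) holds exactly when $p$ exists and has root $h$, and then $i'$ is the last vertex before $h$. To pass to a child $(i',h)$, delete $i'\to h$ and insert $h\to p$, if $p$ exists. In case (i) the stored forest does not change. Each node of $\F$ costs $O(1)$ operations, including those that undo the changes.

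\smallskip\noindent\emph{Time $O(|\R||\Hs|)$.} Whenever the traversal enters a node that is not on a previously listed path, apply Lemma~\ref{lem:path} to it. The listed paths are disjoint, and each contains one of the $|\R|+|\Hs|$ leaves. Their total cost is therefore $O(m+(|\R|+|\Hs|)\nu)$. In case (ii), the only child is the next node on the listed path.

To distinguish (ii) from (iii), let $C(g)$ be the set of vertices whose path in $G^g$ ends at $i$. We claim that $C(g)\subseteq C(e)$ for the only child $e$ in cases (i) and (ii). In case (i), $G^e=G^g$. In case (ii), every vertex of $C(g)$ reaches $h$ in $G(y)$, and the cycle leads from $h$ to $i'$. This proves the claim.

We keep marks on hospitals known to belong to $C(g)$. To test $p$, follow its path in $G^g$ until it reaches $i$, a marked hospital, or another sink. In the first two situations we are in case (ii), and we mark the visited hospitals. Otherwise we are in case (iii). A new \emph{epoch} begins whenever we enter a root or a child of a branching node, and at that time we erase all the marks. By the claim, the marks remain valid during an epoch.

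Each hospital visited by a test holds a real resident other than the proposer $i$. Cases (i) and (ii) do not change the number of such residents at any hospital, since placeholders never wait and so lie on no cycle. Hence at most $\nu$ hospitals are marked in an epoch. An epoch has at most one unsuccessful test, which costs $O(\nu)$. So the tests cost $O(1)$ per node plus $O(\nu)$ per epoch. Branching nodes are labelled, so there are at most $|\Hs|$ of them, and there are at most $|\R|+2|\Hs|$ epochs. The total time is $O(m+(|\R|+|\Hs|)\nu)=O(|\R||\Hs|)$.
\end{proof}

The traversal also visits the first proposal of every real resident. Within the same time bound, it therefore gives the cost of the outcome after the withdrawal of each single resident.

\section{The Capacity Reduction Problem}\label{sec:red}

For the removal of a seat, the tree is replaced by an acyclic digraph.

\begin{theorem}\label{thm:red}
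The following statements hold for instances with strict preferences.
\begin{itemize}
\item[(a)] In time $O(m)$, one can construct an acyclic digraph with non-negative node weights and a node for each hospital $j$ with $c_j\ge1$, such that $\loss(j)$ is the total weight reachable from $j$. Hence, for $0<\varepsilon<1$, a randomized algorithm finds all the losses within a factor $1\pm\varepsilon$, with high probability, in time $\tO(m/\varepsilon^2)$.
\item[(b)] Unless SETH fails, there is no $\varepsilon>0$ for which $\min_j\loss(j)$ can be computed in time $O(m^{2-\varepsilon})$ on instances with incomplete lists. This holds even with capacities in $\{0,1\}$.
\item[(c)] Suppose that \textsc{Remove-One} can be solved in time $T(n)$ for $n$ residents, $n$ hospitals, unit capacities and complete lists. Then a triangle in an $n$-vertex graph can be detected in time $T(6n)+O(n^2)$.
\end{itemize}
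\end{theorem}

By (c), the analogue of the $O(|\R||\Hs|)$ bound for \textsc{Remove-One} would give triangle detection in quadratic time.

\subsection{The Digraph of Meta-rotations}

Let $M$ be stable in $\Gamma$. A hospital \emph{admits} resident $i$ if it is not full or prefers $i$ to one of its residents. For a full hospital $h$ with $c_h\ge1$, let $\omega(h)$ be its worst resident. Let $s(h)$ be the first entry after $h$ in her list that admits her. The \emph{rejection graph} of $M$ has the arcs $h\to s(h)$, labelled by $\omega(h)$. The arc \emph{skips} the entries strictly between $h$ and $s(h)$. To \emph{shift} along a set of arcs is to move each label to the head of its arc. A \emph{meta-rotation} is a labelled cycle.

Shifting along a cycle preserves stability. Indeed, each hospital on the cycle replaces its worst resident by a better one. A moved resident starts waiting only for the hospital that she left and for the skipped hospitals, and these are full of better residents. For the same reasons, shifting along a path from $j$ to a hospital that is not full gives a stable matching of the instance in which $j$ has one seat fewer. Here we also use that the last hospital is skipped by no arc and that nobody waits for it.

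\begin{lemma}\label{lem:pop}
Let $c_j\ge1$, and start from $M_0$. As long as the walk from $j$ in the rejection graph runs into a cycle, shift along that cycle. When the walk is a path, shift along it. The result is $M_{-j}$.
\end{lemma}
\begin{proof}
The process ends because residents only move down. Its result is stable in the reduced instance. It thus suffices to show that every resident weakly prefers the current matching $M$ to $M_{-j}$ throughout the process. Initially, this is (F2).

Suppose that it holds for $M$, and consider DA on the reduced instance. Every hospital receives proposals from all the residents that it holds in $M$. If $j$ is full in $M$, it therefore rejects $\omega(j)$. If a hospital $h$ rejects $\omega(h)$, then so do all the skipped hospitals, and she proposes to $s(h)$. If $s(h)$ is full in $M$, it must then reject $\omega(s(h))$. By induction along the walk, every label proposes to the head of its arc. Hence the invariant holds after the next shift.
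\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}(a)]
A shift along a cycle preserves all the loads and strictly improves the worst resident of each hospital on it. Thus, a hospital that does not admit a resident never admits her later, and an arc with neither end on the cycle survives the shift. In particular, two cycles that are present at the same time can be applied in either order. By the usual exchange argument, all maximal sequences of meta-rotations from $M_0$ are permutations of one another, and they end in the same matching $M_z$.

Fix one such sequence. The meta-rotations through a given hospital occur in the same order in every sequence, since they remove better and better residents. So the residents of a hospital are determined by how many of its meta-rotations have been applied.

Create a node for each meta-rotation. Create also a node for each hospital $j$ with $c_j\ge1$, which represents the arc leaving $j$ in the rejection graph of $M_z$, if there is one. We regard hospital nodes as later than all the meta-rotations. The weight of a node is the increase in total rank caused by shifting along its arcs. For each arc $h\to h'$ of a node $\alpha$, with label $i$, let $\alpha$ point to
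\begin{enumerate}
\item the last meta-rotation through $h$ before $\alpha$, if there is one;
\item for each skipped hospital that admits $i$ in $M_0$, the meta-rotation after which it stops admitting her;
\item the node of $h'$, if $\alpha$ is a hospital node and $h'\ne\bot$.
\end{enumerate}
The first two rules point to earlier nodes, and the rejection graph of $M_z$ has no cycle. Hence the digraph is acyclic.

Suppose that a set $S$ of meta-rotations has been applied, in some feasible order. A meta-rotation outside $S$ is then present if and only if all the nodes to which it points belong to $S$. Indeed, rule 1 says that its hospitals hold the same residents as when it occurs in the fixed sequence, and rule 2 says that the skipped hospitals refuse the labels. Similarly, let $\pi_j$ be the path from $j$ in the rejection graph of $M_z$. It is present if and only if $S$ contains all the meta-rotations to which its hospital nodes point.

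Let $S_j$ be the set of meta-rotations reachable from $j$, and let $W_j$ be the total reachable weight. The final path in Lemma~\ref{lem:pop} would survive all further meta-rotations, since its hospitals lie on no cycle. It is therefore $\pi_j$. By the previous paragraph, the process of that lemma applies all of $S_j$, so $\loss(j)\ge W_j$. Conversely, we can apply $S_j$ in the fixed order and then shift along $\pi_j$. This gives a stable matching of the reduced instance, so $\loss(j)\le W_j$.

Over all the nodes, each resident passes each entry of her list at most once. Hence the digraph has size $O(m)$. The sequence is found by the stack search of \cite{Gus}, which is recalled in the proof of Lemma~\ref{lem:path}, started from every hospital until all are discarded. Each resident keeps a pointer to the first entry below her current one that is not known to refuse her. Each hospital keeps a pointer to its worst resident. Both pointers move monotonically. When a hospital's pointer moves, it stamps the residents that it stops admitting with the current meta-rotation, which provides rule 2. The total time is $O(m)$.

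Finally, Cohen \cite{Coh} showed that, in a digraph of size $m$ with non-negative node weights, all the reachable weights can be estimated within a factor $1\pm\varepsilon$, with high probability, in time $\tO(m/\varepsilon^2)$.
\end{proof}

\subsection{Design of the Hard Instances}

Take an acyclic digraph whose nodes are divided into \emph{sources}, which have no incoming arcs, and \emph{inner nodes}. Let $\deg$ denote the out-degree. Each inner node $v$ has an integer padding $\lambda_v\ge0$. Put
\[
\gamma_v=\deg(v)+\lambda_v+2,\qquad L=1+\max_{s\text{ source}}\deg(s)+\sum_{v\text{ inner}}\gamma_v .
\]
Create $L$ hospitals of capacity zero, and let $Z_\ell$ be the first $\ell$ of them. All the other hospitals have capacity one. For each inner node $v$, create residents $a_v,b_v$ and hospitals $p_v,q_v$. For each source $s$, create a resident $r_s$ and a hospital $h_s$. Add one resident $\zeta$ and one hospital $z$. Writing $Q_v=\{q_u: v\to u\}$, the lists are
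\begin{align*}
a_v&: p_v,\ Z_{\lambda_v},\ Q_v,\ q_v,\ z & p_v&: b_v,\ a_v\\
b_v&: q_v,\ p_v,\ z & q_v&: a_v,\ \dots,\ b_v\\
r_s&: h_s,\ Q_s & h_s&: r_s\\
\zeta&: z,\ Z_L & z&: \dots,\ \zeta .
\end{align*}
The dots stand for the other residents who list the hospital. All unspecified orders are arbitrary. In $M_0$, every resident has her first choice.

\begin{lemma}\label{lem:gadget}
For every source $s$, we have $\loss(h_s)=1+\deg(s)+\sum_v\gamma_v\le L$, where $v$ ranges over the inner nodes reachable from $s$. Removing any other seat causes a loss greater than $L$.
\end{lemma}
\begin{proof}
Let $u$ be an inner node such that no seat has been removed at $u$ or at its descendants. Suppose that $q_u$ receives a proposal from someone other than $b_u$. We claim that DA ends with $(a_u,q_u)$ and $(b_u,p_u)$, and that $a_u$ proposes to all of $Q_u$. Indeed, $q_u$ rejects $b_u$, who displaces $a_u$ from $p_u$. By induction from the sinks of the digraph, $a_u$ cannot end at a hospital of $Q_u$. So she reaches $q_u$, which ranks her first. This proves the claim.

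Remove the seat of $h_s$. By the claim, $r_s$ ends at $\bot$, and $a_v$ and $b_v$ swap for every $v$ reachable from $s$. If everyone else keeps her first choice, the matching is stable, so it is $M_{-h_s}$. The swap at $v$ costs $\gamma_v$, which gives the formula.

If the seat of $p_v$ is removed, then $a_v$ passes $Q_v$ and takes $q_v$, so $b_v$ proposes to $z$. If the seat of $q_v$ is removed, then $b_v$ takes $p_v$, and $a_v$ proposes to $z$. In both cases $\zeta$ ends at $\bot$, as she does if the seat of $z$ is removed. This alone costs $L+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}(b)]
Let $X,Y\subseteq\{0,1\}^d$ contain $n$ vectors each. Under SETH, no algorithm decides in time $n^{2-\varepsilon}d^{O(1)}$ whether some $s\in X$ and $y\in Y$ are orthogonal \cite{Wms}.

Use $X$ as the sources. The inner nodes are the vectors of $Y$ and two nodes $k,\bar k$ for each $k\in[d]$. Add the arc $k\to y$ if $y_k=1$. Add the arc $s\to k$ if $s_k=1$, and the arc $s\to\bar k$ otherwise. Set $\lambda_{\bar k}=\deg(k)$, so that $\gamma_{\bar k}=\gamma_k$, and set all other paddings to zero. The instance has size $m=O(nd)$. With $C=1+d+\sum_{k\in[d]}\gamma_k$, Lemma~\ref{lem:gadget} gives
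\[
\loss(h_s)=C+2\,|\{y\in Y: s\cdot y\ne0\}|,
\]
and the minimum loss is attained at a source. An orthogonal pair exists if and only if this minimum is less than $C+2n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}(c)]
For each vertex $u$ of the given graph, create inner nodes $u^1,u^2$ and sources $s_u,s'_u$. For each ordered pair $(u,v)$ of adjacent vertices, add the arcs $u^1\to v^2$, $s_u\to v^1$, $s'_u\to v^1$ and $s'_u\to v^2$. Use no padding, and omit $\zeta$, $z$ and $Z_L$. Complete every list by appending the missing agents, with $\bot$ kept last. There are $6n$ agents on each side.

The proof of Lemma~\ref{lem:gadget} still determines $M_{-h_s}$ for each source $s$. The only change is that $r_s$ is also rejected by the appended hospitals, each of which holds a resident that it prefers. Her rank thus increases by $6n$, whatever the source is. Therefore $\loss(h_{s'_u})-\loss(h_{s_u})$ is twice the number of neighbors of $u$ that have no common neighbor with $u$. This is less than twice the degree of $u$ exactly when $u$ lies in a triangle.
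\end{proof}

\section{Extensions}\label{sec:ext}

We now consider budgets $B\ge1$.

\subsection{Adding Several Seats under Arbitrary Preferences}

\begin{corollary}\label{cor:B}
The matchings $M_\bt$ for all $\bt\ge0$ with $\|\bt\|_1\le B$, together with their costs, can be listed in amortized time $O(B|\R|)$ each. For fixed $B$, an expansion that minimizes $\avg$ can be found in time $O(|\Hs|^{B-1}\min\{|\R||\Hs|,m\log m\})$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exp} to each expansion by at most $B-1$ seats. There are $\binom{|\Hs|+B-1}{B-1}$ of these. This is a fraction $B/(|\Hs|+B)$ of the $\binom{|\Hs|+B}{B}$ expansions by at most $B$ seats.
\end{proof}

For fixed $B$, the time per expansion is thus proportional to the time needed to write down its matching.

\subsection{Arbitrary Variations in Globally Ranked Markets}

An instance is \emph{globally ranked} \cite{ALMO} if some linear order on $\E$ agrees with the list of every agent. This holds when all the hospitals use one exam score or one lottery, whatever the residents' preferences are. It also holds when both sides rank pairs by distance, with ties broken in one common order. When such an order exists, topological sorting finds it in time $O(m)$.

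\begin{theorem}\label{thm:batch}
Let $\Gamma$ be globally ranked. Let $\bt^1,\dots,\bt^k\in\mathbb Z^{\Hs}$ be given by their nonzero entries, with $\bc+\bt^q\ge0$ and $\|\bt^q\|_1\le B$ for all $q\in[k]$. Then all the costs $w(M_{\bt^q})$ can be computed deterministically in time $\tO(Bm+B^3k)$.
\end{theorem}

For fixed $B$, there are $O(|\Hs|^B)$ possible vectors. In globally ranked markets, we can therefore find the best expansion, reduction or reallocation of a fixed number of seats in time $\tO(m+|\Hs|^B)$, where a reallocated seat counts twice in $B$. The same holds for the cardinality objective and for the partition budgets of \cite{BCLT}, with $B$ the total budget.

The proof rests on a lemma about set systems. Consider a family of subsets of $[k]$, with repetitions allowed, and two operations on a pair of members $S,T$.
\begin{itemize}
\item An \emph{uncrossing} replaces them by $S\cup T$ and $S\cap T$, at cost $\min\{|S\setminus T|,|T\setminus S|\}$.
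\item A \emph{cancellation} replaces them by $S\setminus T$ and $T\setminus S$, at cost $|S\cap T|$.
\end{itemize}

\begin{lemma}\label{lem:uncross}
If every element initially belongs to at most $B$ members, then every sequence of these operations has total cost $O(B^2k\log^2(2k))$.
\end{lemma}
\begin{proof}
No operation increases the number of members that contain an element. The cancellations cost at most $Bk/2$ in total. Operations of cost zero leave the family unchanged, and we call the others \emph{proper}. We first show that
\begin{equation}\label{eq:count}
\text{the number of proper uncrossings is }O(B^2k\log(2k)).
\end{equation}

Let $\phi(x)=x\ln(ek/x)$, with $\phi(0)=0$, and let $\Psi=\sum_S\phi(|S|)$. The function $\phi$ is increasing on $[0,k]$, and $\phi''(x)=-1/x$. We always have $0\le\Psi\le Bk\ln(ek)$, and cancellations do not increase $\Psi$. Consider a proper uncrossing with $a=|S\setminus T|\ge1$, $b=|T\setminus S|\ge1$ and $r=|S\cap T|$. It decreases $\Psi$ by
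\[
\int_0^a\!\!\int_0^b\frac{dy\,dx}{r+x+y}\ \ge\ \frac{ab}{a+b+r}\ \ge\ \frac12\cdot\frac{a+b}{a+b+r}.
\]
Order $[k]$ uniformly at random, and let the \emph{leader} of a nonempty set be its first element. The probability that $S$ and $T$ have different leaders is $(a+b)/(a+b+r)$. We can therefore fix an order for which at most $2Bk\ln(ek)$ proper uncrossings involve different leaders.

Let $\Phi$ be the number of pairs of members that have the same leader and are incomparable under inclusion. At most $B$ members share a leader, so $\Phi\le B^2k$, and any operation increases $\Phi$ by at most $2B$.

A proper uncrossing of two sets with the same leader decreases $\Phi$. To see this, note that both new sets keep that leader and are comparable with each other. A third set that is comparable with one of $S,T$ is comparable with one of the new sets. If it is comparable with both, then it contains both or is contained in both, because $S$ and $T$ are incomparable. In that case it is comparable with both new sets.

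Hence there are at most $B^2k+2B\,(2Bk\ln(ek)+Bk/2)$ proper uncrossings with equal leaders. This proves \eqref{eq:count}.

Now fix an integer $0\le\ell\le\log_2k$, and keep each element independently with probability $2^{-\ell}$. Both operations commute with restriction to the sample. By \eqref{eq:count}, the restricted sequence has $O(B^22^{-\ell}k\log(2k))$ proper uncrossings in expectation. An uncrossing of cost in $[2^\ell,2^{\ell+1})$ remains proper with probability at least $(1-1/e)^2$. These uncrossings therefore cost $O(B^2k\log(2k))$ in total. Summing over $\ell$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Scan $\E$ in the global order, and match a pair whenever its resident is free and its hospital has a free seat. This gives the only stable matching. Indeed, consider the first pair on which another matching differs from it. That pair either violates a capacity or blocks the other matching.

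\smallskip\noindent\emph{The circuit.} We express the scan with Boolean wires. The wire $u_i$ says that resident $i$ is matched. For $\ell\ge1$, the wire $v_{j,\ell}$ says that $j$ has at least $\ell$ free seats. A \emph{comparator} replaces the values $(u,v)$ by $(u\vee v,u\wedge v)$. To process the pair $(i,j)$, apply comparators to $(u_i,v_{j,\ell})$ for decreasing $\ell$. If $i$ is free and $j$ has $r\ge1$ free seats, the comparator with $\ell=r$ records the assignment. No other comparator changes a value.

Call the execution with capacities $\bc$ the \emph{base}. Execution $q$, with capacities $\bc+\bt^q$, initially differs from the base on at most $B$ wires. A comparator never increases the Hamming distance between two executions, so this remains true. For the pair $(i,j)$, we may thus keep only the indices $\ell$ within distance $B$ of the number of free seats of $j$ in the base at that time. The circuit has $O(Bm)$ wires and comparators.

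Let $j^+$ be the entry after $j$ in the list of $i$, and let $u_i^{j}$ be the value of $u_i$ just after $(i,j)$ is processed. By telescoping, the cost of the resulting matching is
\begin{equation}\label{eq:read}
\sum_{i\in\R}w(i,\bot)+\sum_{(i,j)\in\E}\bigl(w(i,j)-w(i,j^+)\bigr)\,u_i^{j}.
\end{equation}

\smallskip\noindent\emph{Simultaneous execution.} For each wire, store its base value and the set of those $q\in[k]$ whose execution differs from the base on this wire. Each $q$ belongs to at most $B$ sets. Consider a comparator whose inputs have sets $S$ and $T$. If their base values are equal, the outputs have sets $S\cup T$ and $S\cap T$, in an order determined by that value. If the input with set $S$ has base value $1$ and the other has base value $0$, the $\vee$-output has set $S\setminus T$ and the $\wedge$-output has set $T\setminus S$. These are the operations of Lemma~\ref{lem:uncross}.

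It remains to perform them in time close to their cost. Each set has an identifier, to which its wire points, and each $q$ keeps the list of its sets. For every dyadic interval $I$ of $[k]$ and every pair of sets $S,T$, possibly equal, store $|S\cap T\cap I|$ in a balanced search tree when it is nonzero. Inserting or deleting an element changes $O(B\log(2k))$ counters. By descending through the dyadic intervals, we can list $S\setminus T$ or $S\cap T$ with $O(1)$ lookups, plus $O(\log(2k))$ lookups per listed element.

For an uncrossing with $|S|\le|T|$, move the elements of $S\setminus T$ from $S$ to $T$. Their number is the cost of the operation, and the two sets become the intersection and the union. For a cancellation, delete the common elements. In both cases, exchange the pointers of the two wires if necessary.

Each term of \eqref{eq:read} adds the same correction to the base cost for all the members of one set. Keep one accumulator per set. An element records its value when it enters the set, and collects the difference when it leaves or when the computation ends.

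By Lemma~\ref{lem:uncross}, there are $O(Bm+B^3k\log^3(2k))$ operations in total, each of which takes logarithmic time.
\end{proof}

\section{Conclusions}\label{sec:concl}

The outcomes of all single-seat expansions lie on one tree. With complete lists, they can all be computed within the time bound of one run of DA. Meta-rotations enter expansion and reduction in different ways. When DA is run backwards, a cycle forces the next step, so the computation splits only at expansions. When a seat is removed, the affected meta-rotations form a descendant set in a digraph that can be arbitrary.

Two questions remain. First, we do not know whether the bound of Theorem~\ref{thm:batch} holds for expansions under arbitrary preferences, even for $B=2$. By Theorem~\ref{thm:red}(b), it does not hold for reductions unless SETH fails. Second, our lower bound for complete lists concerns the computation of all the losses. It leaves open whether the best single seat to remove can be found in near-linear time in that setting.

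\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma \ref{lem:acyclic}}

\begin{proof}
Eliminating a cycle preserves the loads and only shrinks the sets of waiting residents. Each hospital on the cycle receives its best waiting resident. The result is therefore stable and better for the residents on the cycle. In particular, the vacancy graph of the resident-optimal matching $M^*$ is acyclic.

Now let $M\ne M^*$ be stable. Let $S$ be the nonempty set of residents who strictly prefer $M^*$, and let $J=M^*(S)$. The other residents have the same assignment in both matchings. Someone waits for each hospital of $J$ in $M$, so these hospitals are full in $M$. Each of them thus holds at least as many members of $S$ in $M$ as in $M^*$. It follows that $M(S)\subseteq J$.

Let $j=M^*(i)$ with $i\in S$, and let $i'=\best_M(j)$. If $i'\ne i$, then $i'\succ_j i$, so $i'$ does not wait for $j$ in $M^*$. In either case, $i'\in S$. Every vertex of $S\cup J$ therefore has an arc of $G(M)$ into $S\cup J$, and $G(M)$ has a cycle.
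\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}

\begin{proof}
By \eqref{eq:anc}, $e$ equals $f$ or is an ancestor of $f$, so $\pi$ exists. Let $Q$ be the set of pairs $(i',h)$ such that $i'$ waits for $h$ in $x^e$ but not in $x^f$. These are the rejections made along $\pi$, so $|Q|=|\pi|-1$.

\smallskip\noindent\emph{Computing $Q$.} Send $i$ to $\bot$ and delete her from all the waiting lists. The result is stable in $\Gamma^f$. By Lemma~\ref{lem:acyclic}, eliminating cycles until none remains places the other residents as in $x^f$. The pairs deleted from waiting lists are exactly those of $Q$.

At every deletion, put the hospital concerned in a queue. Every cycle contains a hospital that has been queued. Otherwise, its hospitals would have their original best waiting residents and its residents would not have moved, so it would be a cycle of $G^e$.

We search for cycles with a stack, as in \cite{Gus}. While the queue is nonempty, take a hospital from it and, unless it has been \emph{discarded}, push it on the empty stack. Then repeat the following step until the stack is empty. Let $h$ be the top hospital, and let $h'$ be the hospital that holds its best waiting resident.
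\begin{itemize}
\item If nobody waits for $h$, or if $h'$ is $\bot$ or discarded, discard the whole stack.
\item If $h'$ is on the stack, eliminate the resulting cycle and pop its hospitals.
\item Otherwise, push $h'$.
\end{itemize}
An elimination moves only residents held by hospitals of the cycle. It therefore preserves the arcs between consecutive hospitals that remain on the stack, and the paths from discarded hospitals to sinks. In particular, a discarded hospital never lies on a cycle. A hospital that is popped with a cycle is queued again. So every queued hospital is eventually discarded, and no cycle remains.

There are $|Q|$ queue entries, and each pop with a cycle is charged to a deletion. A discarded hospital either came from the queue or holds a real resident, whom it never loses afterwards. At most $|Q|+\nu$ hospitals are thus discarded, and the search takes time $O(|Q|+\nu)$. We flag the pairs of $Q$, record the positions in $x^f$ of the residents who moved, and undo all the changes in reverse order.

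\smallskip\noindent\emph{Ordering $Q$.} We replay DA from the $f$-moment for $|Q|$ rejections, which lists $\pi$. Let $Q(h)=\{i':(i',h)\in Q\}$. Every proposal to $h$ in the replay causes the rejection of the worst member of $Q(h)$ who is present at $h$, counting the proposer. We need to find her in constant amortized time.

Let $Q^+(h)$ be the longest prefix of the waiting list of $h$ in $x^e$ that consists of members of $Q(h)$. It is read in sorted order from the restored list. A member of $Q(h)\setminus Q^+(h)$ is worse than a resident who already waits for $h$ in $x^f$. So she is not held by $h$ at the $f$-moment, and she is rejected as soon as she proposes to it.

For the other proposals, keep a pointer in $Q^+(h)$ to the best member rejected so far in the replay. Initially, it is just past the worst member. A proposer behind the pointer is rejected at once. Otherwise, advance the pointer toward better residents until it meets one who is present, and reject her. No resident behind the pointer is ever held, so this rule is correct. The pointers move monotonically, and the replay takes time $O(|Q|+1)$.
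\end{proof}

\end{document}
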